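# How small can the ridge be? Kernel interpolation in sparse partial linear models

Claude

*Autonomous unpublished manuscript*

## Abstract

Penalized least squares for partial linear models is well understood when the kernel penalty is large enough to smooth the data. We ask what happens to the linear part when that penalty is reduced further, down to exact interpolation of the noisy responses. For Sobolev kernels of order $\nu+q/2$, a random design in $q$ dimensions and finitely many linear coefficients, we find the exact order of the error throughout this range, logarithms included. Interpolation keeps the parametric rate if and only if $q\ge5$, or $\nu<q/4$, or $(q,\nu)=(4,1)$. In these cases the interpolating Lasso attains the rate $\sqrt{s^*\log p/n}$, even when the nuisance functions have only $q/4$ derivatives. For $\nu>1$ and $q=1,2,3,4$, the error is instead of order $1$, $1/\log n$, $n^{-1/3}$ and $\sqrt{\log n/n}$. The proofs rest on a two-sided law for the small eigenvalues of the kernel matrix. As an application, we show that the debiasing weights of Lv and Lian lose the parametric rate in exactly one narrow window of smoothness.

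## 1. Introduction

In semiparametric regression, the nonparametric component is often fitted only to protect the estimate of a parameter. It is then natural to ask how badly that component may be fitted. We study this question in the partial linear model (PLM)
$$Y_i=X_i'\beta^*+f^*(T_i)+\epsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$
where $X_i\in\mathbb R^p$, $T_i\in[0,1]^q$, and $\beta^*$ has at most $s^*\ge1$ nonzero entries. Given a reproducing kernel Hilbert space (RKHS) $\mathcal H_K$, the double-regularized estimator minimizes
$$\frac1{2n}\sum_{i=1}^n\big(Y_i-X_i'\beta-f(T_i)\big)^2+\lambda_1\|\beta\|_1+\frac{\lambda_2}2\|f\|_K^2 . \tag{1.2}$$

For fixed $p$, the theory goes back to Heckman (1986) and Rice (1986). Müller and van de Geer (2015) and Yu, Levine and Cheng (2019) treat high dimensions, and Zhao, Cheng and Liu (2016) treat divided data. Lv and Lian (2017) debias (1.2) on each of $m$ machines and average the results.

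Two features of the last paper lead to our question. First, its analysis of the linear part does not need $\hat f$ to converge. A lower bound on $\lambda_2$ enters to keep $\|\hat f\|_K$ bounded. Second, its debiasing step uses an unnormalized smoother, which amounts to dividing $\lambda_2$ by $n$. **Does the linear part need any lower bound on $\lambda_2$, and if so, which one?**

Earlier work points in both directions. Series estimators with many terms (Donald and Newey, 1994; Cattaneo, Jansson and Newey, 2018) and difference estimators (Yatchew, 1997) tolerate severe undersmoothing. Tuo and Zou (2024) study undersmoothed kernel ridge estimates of linear functionals. Gilbert, Ogburn and Datta (2025) prove consistency of the related generalized least squares estimator with a positive nugget. On the other hand, Sobolev interpolation of noisy data is inconsistent for the regression function (Rakhlin and Zhai, 2019; Buchholz, 2022; Haas et al., 2023). We know of no earlier rate for the linear part of (1.2) as the smoother approaches interpolation.

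Our first contribution answers the question for Sobolev kernels with eigenvalue decay $\ell^{-1/\tau}$. No lower bound on $\lambda_2$ is needed if $q\ge5$, if $\tau>2/3$, or in one boundary case. In all other cases, the parametric rate requires exactly $\lambda_2\gtrsim n^{-1/\tau}$, and we determine the error at every smaller value. For the distributed estimator of Lv and Lian, the parametric rate fails only when $q\le4$ and $\tau$ lies between $(\sqrt5-1)/2$ and $2/3$.

Our second contribution is the spectral law behind these results. The classical bound on the smallest eigenvalue of a kernel matrix uses the minimal separation of the points (Schaback, 1995). For random points it gives $n^{-4\nu/q}$. We show that the true order is $n^{-(2\nu+2)/q}$ when $\nu>1$ and $q\ge2$. For all $\nu$ and $q$, we count the small eigenvalues up to constant factors.

Section 2 defines the estimator, and Section 3 states the statistical results. The spectral law is given in Section 4. All proofs are in Section 5, with three standard inequalities listed in the Appendix.

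**Notations.** Constants $c,C>0$ depend only on the constants in the assumptions, and on $p$ when $p$ is fixed. We write $U_n\asymp_P V_n$ if both ratios are $O_P(1)$. The operator and Frobenius norms are $\|\cdot\|_{op}$ and $\|\cdot\|_{HS}$. For a function $F$, the vector $(F(T_i))_{i\le n}$ is written $\mathbf F$. Throughout, $n$ is sufficiently large.

## 2. Background and the Estimator

### 2.1 Sobolev kernels

Fix $\nu>0$ and put $\alpha=\nu+q/2$. We consider kernels
$$K(t,u)=\int_{\mathbb R^q}e^{i\omega'(t-u)}S(\omega)\,d\omega,\qquad S\text{ even},\quad S(\omega)\asymp(1+|\omega|^2)^{-\alpha}. \tag{2.1}$$
These include the Matérn kernels of smoothness $\nu$. The Laplace kernel has $\nu=1/2$. The space $\mathcal H_K$ is $H^\alpha(\mathbb R^q)$ with an equivalent norm, and the spectral exponent used by Lv and Lian is $\tau=q/(2\alpha)$. For distinct points, $\mathbb K=(K(T_i,T_j))_{i,j}$ is invertible, and
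$$v'\mathbb K^{-1}v=\min\{\|F\|_K^2:\mathbf F=v\}. \tag{2.2}$$
See Wendland (2005) for these facts.

Our rates are expressed through one tail function. For $x,y\ge1$ and $k=1,2$, let
$$G(x)=x^{-a}(\log ex)^b,\qquad M_k(y)=1+\int_1^yx^{k-1}G(x)\,dx,\qquad x_n=n^{1/a}(\log n)^{b/a},$$
where
$$a=\frac q{2\min(\nu,1)},\qquad 
b=\begin{cases}0,&\nu<1,\ \text{or }\nu>1\text{ and }q\ge2,\\ -q/2,&\nu=1,\\ \lfloor\nu\rfloor-1,&q=1,\ \nu>1\text{ not an integer},\\ \nu-3/2,&q=1,\ \nu>1\text{ an integer}.\end{cases}$$
We use the following elementary properties. The function $G$ is bounded and regularly varying with index $-a$, and $G(y)\le CG(x)$ for $y\ge x$. Moreover,
$$nG(x_n)\asymp1,\qquad M_k(y)\ge cy^kG(y),\qquad M_k(2y)\le CM_k(y). \tag{2.3}$$

### 2.2 The profiled estimator

Put $\rho=n\lambda_2$ and $\mathbb W=(\mathbb K+\rho\mathbb I)^{-1}$. Minimizing (1.2) over $f$ gives
$$\hat\beta\in\arg\min_\beta\ \frac{(\mathbf Y-\mathbb X\beta)'\mathbb W(\mathbf Y-\mathbb X\beta)}{2\operatorname{tr}\mathbb W}+\lambda\|\beta\|_1, \tag{2.4}$$
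with $\lambda=\lambda_1/(\lambda_2\operatorname{tr}\mathbb W)$. We regard $(\rho,\lambda)$ as the tuning parameters and allow $\rho=0$. By (2.2), the estimator at $\rho=0$ minimizes $\|f\|_K^2/(2\operatorname{tr}\mathbb W)+\lambda\|\beta\|_1$ subject to $Y_i=X_i'\beta+f(T_i)$ for every $i$.

For $\lambda=0$ we obtain
$$\hat\beta=(\mathbb X'\mathbb W\mathbb X)^{-1}\mathbb X'\mathbb W\mathbf Y. \tag{2.5}$$
The local debiased estimator of Lv and Lian also equals (2.5), with $\rho=n^{-1/(1+\tau)}$, when their weighted Gram matrix is inverted exactly. The initial estimator then cancels. For $p=1$, their nodewise construction is this exact inverse.

The relevant sample size will be the observable quantity
$$n_{\rm eff}=(\operatorname{tr}\mathbb W)^2/\operatorname{tr}(\mathbb W^2).$$
To describe its order, define
$$\rho_n=n^{-2\nu/q},\qquad \bar\rho=\max(\rho,\rho_n),\qquad \kappa=\bar\rho/\rho\in[1,\infty],$$
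$$z=\min(\kappa,x_n),\qquad n^*=n\,\frac{M_1(z)^2}{M_2(z)} .$$

## 3. Theoretical Results

The observations are i.i.d., and $\rho\ge0$ is any deterministic sequence allowed by Assumption C.

**Assumption A** (Kernel and design). The kernel satisfies (2.1). The density of $T$ on $[0,1]^q$ is bounded above and away from zero.

**Assumption B** (Covariates and noise). Write $X=g(T)+e$ with $g(T)=\mathbb E[X|T]$. Almost surely, $\operatorname{Cov}(e|T)\succeq c\mathbb I$ and $\mathbb E[\exp(v'e)|T]\le\exp(C\|v\|_2^2)$ for all $v$. The noise is standard normal and independent of $(X,T)$.

**Assumption C** (Smoothness). One of the following holds.

(i) The functions $f^*,g_1,\dots,g_p$ have $\mathcal H_K$-norm at most $C$, and $\rho\le\sqrt n$.

(ii) They have Hölder $C^\sigma$-norm at most $C$ for some $\sigma\ge q/4$, and $\rho\le\rho_n$.

Case (i) covers the usual choice $\lambda_2\asymp n^{-1/(1+\tau)}$ and all smaller ones. In case (ii), the functions need not belong to $\mathcal H_K$. The exponent $q/4$ is the known threshold for root-$n$ estimation of related bilinear functionals (Robins et al., 2009).

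**Theorem 1.** *Under Assumptions A–C with $p$ fixed, the estimator (2.5) satisfies*
$$\|\hat\beta-\beta^*\|_2\asymp_Pn_{\rm eff}^{-1/2}\asymp_P(n^*)^{-1/2}.$$
*Let $V=(\mathbb X'\mathbb W\mathbb X)^{-1}\mathbb X'\mathbb W^2\mathbb X(\mathbb X'\mathbb W\mathbb X)^{-1}$. If $\rho=o(\sqrt n)$ in C(i), or $\sigma>q/4$ in C(ii), then $V^{-1/2}(\hat\beta-\beta^*)\to N(0,\mathbb I_p)$ in distribution.*

**Theorem 2.** *Suppose that Assumptions A–C hold and $s^*\log(2p)=o(n^*)$. For every $\eta>0$ there is a constant $A_0$ with the following property. If $\lambda\ge A_0\sqrt{\log(2p)/n_{\rm eff}}$, then with probability at least $1-\eta$ every solution of (2.4) satisfies*
$$\|\hat\beta-\beta^*\|_2\le C\sqrt{s^*}\,\lambda,\qquad\|\hat\beta-\beta^*\|_1\le Cs^*\lambda .$$

**Corollary 1.** *We have $n^*\asymp n$ for every $\rho\ge0$ if*
$$q\ge5,\qquad\text{or}\quad\nu<q/4,\qquad\text{or}\quad(q,\nu)=(4,1). \tag{3.1}$$
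*If (3.1) fails, then $n^*\asymp n$ if and only if $\liminf\rho/\rho_n>0$, that is, $\lambda_2\gtrsim n^{-1/\tau}$.*

Under (3.1), an estimator that fits every noisy response exactly therefore attains the Lasso rate $\sqrt{s^*\log p/n}$ whenever $s^*\log p=o(n)$. It requires no smoothing parameter and no sample splitting.

At $\rho=0$, Theorem 1 gives the following exact orders for $\|\hat\beta-\beta^*\|_2$.

| | $q=1$ | $q=2$ | $q=3$ | $q=4$ | $q\ge5$ |
|---|---|---|---|---|---|
| $\nu>1$ | $1$ | $1/\log n$ | $n^{-1/3}$ | $\sqrt{\log n/n}$ | $n^{-1/2}$ |
| $\nu=1$ | $1$ | $1/(\log n\log\log n)$ | $n^{-1/3}/\log n$ | $n^{-1/2}$ | $n^{-1/2}$ |

| | $\nu>q/2$ | $\nu=q/2$ | $q/4<\nu<q/2$ | $\nu=q/4$ | $\nu<q/4$ |
|---|---|---|---|---|---|
| $\nu<1$ | $1$ | $1/\log n$ | $n^{2\nu/q-1}$ | $\sqrt{\log n/n}$ | $n^{-1/2}$ |

Now let $N=mn$ observations be divided among $m$ machines. Let $\bar\beta$ be the average of the local estimators (2.5).

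**Theorem 3.** *Suppose that Assumptions A, B and C(i) hold, $p$ is fixed, and $\log m=o(n)$. Then $(mn^*)^{-1/2}=O_P(\|\bar\beta-\beta^*\|_2)$. If also $a>1$ or $\kappa\le n$, then with $\bar n=n/M_2(\min(\kappa,n))$,*
$$\|\bar\beta-\beta^*\|_2=O_P\Big((m\bar n)^{-1/2}+(\bar\rho/n)^{1/2}\,\bar n^{-1/4}\Big).$$

Under (3.1), averaging the interpolating estimators attains $N^{-1/2}$ for $m\le N^{(2-\tau)/(2+\tau)}$. This exceeds the range $m\le N^{1/(2+\tau)}$ of Lv and Lian. When (3.1) fails, dividing the data can help. For $q=3$, $\nu>1$ and $\rho=0$, the choice $m=\sqrt N$ gives $O_P(N^{-3/8})$, whereas the full-sample error has order $N^{-1/3}$.

**Corollary 2.** *In the setting of Theorem 3, take the debiasing weights of Lv and Lian, $\rho=n^{-1/(1+\tau)}$, and let $m\le N^{1/(2+\tau)}$. Then $\sqrt N\|\bar\beta-\beta^*\|_2\to\infty$ in probability if*
$$q\le4,\qquad\frac{\sqrt5-1}2<\tau\le\frac23,\qquad(q,\tau)\ne(4,2/3). \tag{3.2}$$
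*In all other cases, $\sqrt N\|\bar\beta-\beta^*\|_2=O_P(1)$.*

The Laplace kernel in the plane lies in this window. The corollary does not contradict Theorem 1 of Lv and Lian, whose Assumption E requires $\rho\,\mathbb X'\mathbb W\mathbb X/n$ to have a nonsingular limit. The proof below shows that this matrix tends to zero whenever $\tau>(\sqrt5-1)/2$.

## 4. Small Eigenvalues of the Kernel Matrix

Let $w_1\ge\dots\ge w_n$ be the eigenvalues of $\rho_n\mathbb K^{-1}$, and put $\mathcal N(x)=\#\{i:w_i>x\}$.

**Theorem 4.** *Under Assumption A, $\mathbb E\,\mathcal N(x)\asymp nG(x)$ uniformly in $x\ge1$, and $\lambda_{\min}(\mathbb K)\asymp_P\rho_n/x_n$. For every sequence $\rho\ge0$,*
$$\operatorname{tr}(\mathbb W^k)\asymp_Pn\bar\rho^{-k}M_k(z),\qquad k=1,2.$$
*In particular, $n_{\rm eff}\asymp_Pn^*$.*

The exponent $a$ has a simple source. Two points whose distance is $r$ times the typical spacing create a weight of about $r^{-2\min(\nu,1)}$. A given point has such a neighbour with probability of order $r^q$. Condition (3.1) says that these weights have a finite second moment.

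The difficulty is to control larger clusters. On the line they contribute the logarithms in $G$. In higher dimensions they do not change the order, because their points are rarely collinear. The next two lemmas give matching bounds.

**Lemma 1.** *There are random variables $D_i\ge1$, determined by $T_1,\dots,T_n$ and independent auxiliary randomness, such that*
$$\rho_n\mathbb K^{-1}\preceq\operatorname{diag}(D_1,\dots,D_n),\qquad\mathbb P(D_i>x)\le CG(x)\quad(x\ge1).$$

**Lemma 2.** *There is an integer $n_0$ with the following property. Let $U_1,\dots,U_{n_0}$ be independent and uniform on $[0,1]^q$, and let $\mathbb K_h=(K(hU_i,hU_j))_{i,j}$. For all $0<h\le1$ and $x\ge1$,*
$$\mathbb P\big(\lambda_{\min}(\mathbb K_h)\le h^{2\nu}/x\big)\ge cG(x).$$

Bump functions at the nearest-neighbour scale, as used by Rakhlin and Zhai (2019) and Buchholz (2022), give Lemma 1 for $\nu<1$. For $\nu\ge1$ we use functions that extend past several neighbours. The polynomial cancellation in Lemma 2 is familiar from flat limits of kernel matrices (Barthelmé and Usevich, 2021).

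## 5. Proofs

### 5.1 A diagonal bound for the inverse

**Proof of Lemma 1.** A change of variables in the Fourier integral gives
$$\|F(\cdot/r)\|_{H^\gamma}\le r^{q/2-\gamma}\|F\|_{H^\gamma},\qquad0<r\le1,\ \gamma\ge0. \tag{5.1}$$
Put $Z_i=n^{1/q}T_i$. By (2.2) and (5.1), $\rho_nv'\mathbb K^{-1}v\le C\|F\|_{H^\alpha}^2$ whenever $F(Z_i)=v_i$ for all $i$.

*Step 1: reduction to one point.* Fix an integer $d\ge0$, to be chosen later, and an index $i$. To the displacements $Z_j-Z_i$, $j\ne i$, add $d+1$ independent dummy points, uniform in the unit ball. Let $y_1,\dots,y_{d+1}$ be the shortest of these vectors, in increasing order of length. Write
$$r_j=|y_j|,\qquad R=r_{d+1}\le1,\qquad\Pi=r_1\cdots r_d .$$
Given $Z_i$, the displacements and dummy points are independent, and their densities sum to at most $C$. Hence $(y_1,\dots,y_{d+1})$ has a bounded density. We may therefore bound probabilities by volumes within $\{r_1\le\dots\le r_{d+1}\le1\}$.

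Call a smooth function $L$ *admissible* if it is supported in $\{|y|\le R/3\}$, equals $1$ at the origin, and vanishes at $y_1,\dots,y_d$. If $L_i$ is admissible for each $i$, then $F=\sum_iv_iL_i(\cdot-Z_i)$ satisfies $F(Z_i)=v_i$.

At most $d+1$ of the translated supports contain any given point. Indeed, among those that do, take the index $i$ with the largest $R$. All the other centres lie within $2R/3$ of $Z_i$, so there are at most $d$ of them.

Express the $H^\alpha$ norm through derivatives and, for noninteger $\alpha$, the Slobodeckij double integral. Each integrand then involves at most $2(d+1)$ nonzero summands. The Cauchy–Schwarz inequality gives $\|F\|_{H^\alpha}^2\le C\sum_iv_i^2\|L_i\|_{H^\alpha}^2$. We can thus take $D_i=1+C\|L_i\|_{H^\alpha}^2$. It remains to find an admissible $L$ with $\mathbb P(\|L\|_{H^\alpha}^2>x)\le CG(x)$ for large $x$.

*Step 2: building blocks.* Fix a smooth $\chi$ supported in $\{|y|\le1/3\}$ with $\chi(0)=1$. For a polynomial $P$ of degree at most $d$, (5.1) and equivalence of norms in finite dimension give
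$$\|P\chi(\cdot/r)\|_{H^\gamma}\le Cr^{q/2-\gamma}\sup_{|y|\le r}|P(y)|. \tag{5.2}$$
Let $\ell_j(y)=1-y'y_j/r_j^2$. For $r\ge r_j$ we have $|\ell_j|\le2r/r_j$ on $\{|y|\le r\}$. For $r_d\le r\le R$, with $r=R$ if $d=0$, the function $F_r=\ell_1\cdots\ell_d\,\chi(\cdot/r)$ is therefore admissible, and
$$\|F_r\|_{H^\gamma}\le Cr^{d+q/2-\gamma}/\Pi. \tag{5.3}$$

*Step 3: four cases.*

**(a) $\nu<1$.** Take $d=0$ and $L=F_R$. Then $\|L\|_{H^\alpha}^2\le Cr_1^{-2\nu}$, which exceeds $x$ with probability at most $Cx^{-q/(2\nu)}$.

**(b) $\nu>1$ and $q\ge2$.** Take $d=\lceil\nu\rceil+1$. By (5.3), $\|F_R\|_{H^\alpha}\le C/\Pi$.

For a second candidate, let $\theta$ be the angle between $y_1$ and $y_2$. Let $y_*$ be the point nearest to the origin on the line through them. Then
$$r_1\ge|y_*|=\frac{r_1r_2\sin\theta}{|y_1-y_2|}\ge\frac{r_1\sin\theta}2 .$$
The single factor $1-y'y_*/|y_*|^2$ vanishes at both $y_1$ and $y_2$. Use it in $F_R$ in place of $\ell_1\ell_2$. By (5.2), the resulting admissible function has norm at most
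$$\frac{CR^{d-1-\nu}}{r_1\sin\theta\;r_3\cdots r_d}\le\frac{Cr_2}{\Pi\sin\theta}.$$
The better of the two candidates thus has norm at most $C\Pi^{-1}(r_2/\sin\theta)^{1/(2q)}$. Its squared norm can exceed $x$ only if
$$r_1^q\le Cx^{-q/2}(r_2\cdots r_d)^{-q}(r_2/\sin\theta)^{1/2}.$$
Integrate in polar coordinates, first over $r_1$ and then over $r_3,\dots,r_d\in[r_2,1]$. The probability is at most
$$Cx^{-q/2}\int_0^\pi(\sin\theta)^{q-5/2}d\theta\int_0^1r_2^{-1/2}\log^{d-2}(1/r_2)\,dr_2\le Cx^{-q/2}.$$

**(c) $q=1$, and $\nu>1$ is not an integer.** Take $d=\lfloor\nu\rfloor$ and $L=F_R$. Let $\phi_d(t)$ be the volume of $\{r\in(0,1)^d:r_1\cdots r_d\le t\}$. For $t\le1$,
$$\phi_d(t)=t\sum_{j<d}\frac{\log^j(1/t)}{j!}\asymp t\log^{d-1}(e/t), \tag{5.4}$$
and $\phi_d(t)/t$ is nonincreasing on $(0,\infty)$. Since $\nu-d<1$, the probability is at most
$$C\int_0^1\phi_d(Cx^{-1/2}R^{d-\nu})\,dR\le C\phi_d(x^{-1/2})\le CG(x).$$

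**(d) $\nu=1$, or $q=1$ and $\nu$ is an integer.** Take $d=\nu$ and average over dyadic scales:
$$J=1+\lfloor\log_2(R/r_d)\rfloor,\qquad L=J^{-1}\sum_{j=0}^{J-1}F_{2^jr_d}.$$
For $r\le\tilde r$, (5.3) gives
$$|\langle F_r,F_{\tilde r}\rangle_{H^\alpha}|\le\|F_r\|_{H^{\alpha-1}}\|F_{\tilde r}\|_{H^{\alpha+1}}\le C(r/\tilde r)\Pi^{-2}.$$
Hence $\|L\|_{H^\alpha}^2\le C/(J\Pi^2)$. We must bound the probability of $\{\Pi\sqrt J\le t\}$, where $t=Cx^{-1/2}$ is small. Put $\Lambda=\log(1/t)$.

If $d=1$, the event implies $\Lambda\le\log(1/r_1)\le J\log(e/r_2)$. It therefore implies $r_1\le t\Lambda^{-1/2}\log^{1/2}(e/r_2)$, which has probability at most $Ct^q\Lambda^{-q/2}\le CG(x)$.

If $d\ge2$ and $q=1$, the region $r_1\le t^2$ contributes at most $Ct^2$. Outside it, all radii exceed $t^2$. Integration over $r_1$ gives at most $t/(r_2\cdots r_d\sqrt J)$. Each of $r_2,\dots,r_{d-1}$ then contributes a factor at most $2\Lambda$. Finally, $r_d$ contributes at most $C\sqrt\Lambda$, because $J\ge\log(R/r_d)$. The total is at most $Ct\Lambda^{d-3/2}\le CG(x)$. $\square$

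### 5.2 Clusters and the spectral law

**Proof of Lemma 2.** Let $\mu=\sum_jv_j\delta_{U_j}$ and $\hat\mu(\omega)=\sum_jv_je^{i\omega'U_j}$. By (2.1),
$$v'\mathbb K_hv\le Ch^{2\nu}I(\mu),\qquad I(\mu)=\int|\hat\mu(\omega)|^2|\omega|^{-2\nu-q}d\omega .$$
Since $G(Cx)\asymp G(x)$, it suffices to find, with probability at least $cG(x)$, a measure with $\|v\|_2\ge1$ and $I(\mu)\le C/x$.

Let $\mathcal P$ be the space of polynomials of degree at most $\lfloor\nu\rfloor$. Use the first $\dim\mathcal P$ points as anchors. With probability at least $c$, they are unisolvent for $\mathcal P$, and their Lagrange polynomials $P_l$ have coefficients bounded by $C$.

On the remaining points we shall construct a measure $\mu_0$ that has one coefficient of modulus $1$ and satisfies $|\mu_0(F)|\le C\Pi\|F\|_{C^d([0,1]^q)}$, for suitable $d$ and $\Pi$. Put
$$\mu=\mu_0-\sum_l\mu_0(P_l)\delta_{U_l}.$$
This measure annihilates $\mathcal P$ and satisfies the same bound. Apply it to $e^{i\omega'y}$ minus its Taylor polynomial of degree $\lfloor\nu\rfloor$. This gives $|\hat\mu(\omega)|\le C\Pi|\omega|^{\lfloor\nu\rfloor+1}$ for $|\omega|\le1$. Also $|\hat\mu|\le|\hat\mu_0|+C\Pi$ everywhere. Consequently,
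$$I(\mu)\le C\Pi^2+2\int_{|\omega|>1}|\hat\mu_0(\omega)|^2|\omega|^{-2\nu-q}d\omega. \tag{5.5}$$

Suppose that $q\ge2$ or $\nu\le1$. Take two further points $U,\tilde U$, and set $\mu_0=\delta_U-\delta_{\tilde U}$, $d=1$ and $\Pi=|U-\tilde U|$. Then $|\hat\mu_0(\omega)|\le\min(\Pi|\omega|,2)$. For $\Pi\le1$, the right side of (5.5) is at most
$$C\Pi^{2\nu}\ \ (\nu<1),\qquad C\Pi^2\log(e/\Pi)\ \ (\nu=1),\qquad C\Pi^2\ \ (\nu>1).$$
We have $\mathbb P(\Pi\le t)\ge ct^q$ for $t\le1$. The claim follows with $t=x^{-1/(2\nu)}$, $t=(x\log ex)^{-1/2}$ and $t=x^{-1/2}$, respectively.

Now suppose that $q=1$ and $\nu>1$, and take $d=\lfloor\nu\rfloor$. Write $d+1$ further points as $U,U+y_1,\dots,U+y_d$, and restrict to $U,y_j\in(0,1/2)$. Let $\Pi=y_1\cdots y_d$, and let $\mu_0$ be $\Pi$ times the divided difference at these points. Its coefficient at $U$ is $\pm1$.

A divided difference of order $d$ is bounded by the supremum of the $d$th derivative. This bound and one step of the recurrence for divided differences give
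$$|\hat\mu_0(\omega)|\le\min\big(\Pi|\omega|^d,\ 2|\omega|^{d-1}\big).$$
Thus (5.5) is at most $C\Pi^2$ if $\nu>d$, and at most $C\Pi^2\log(e/\Pi)$ if $\nu=d$. The restricted event $\{\Pi\le t\}$ has probability at least $c\phi_d(t)$. Apply (5.4) with $t=x^{-1/2}$ or $t=(x\log ex)^{-1/2}$, respectively. $\square$

**Proof of Theorem 4.** *Counting.* Lemma 1 and the min–max principle give $\mathcal N(x)\le\#\{i:D_i>x\}$. Hence $\mathbb E\,\mathcal N(x)\le CnG(x)$.

For the lower bound, partition $[0,1]^q$ into cubes of side $h=1/\lceil n^{1/q}\rceil$. Each cube contains at least $n_0$ design points with probability at least $c$. Moving one point changes the number of such cubes by at most one. By the bounded differences inequality, there are at least $cn$ of them with probability at least $1-e^{-cn}$.

Condition on the assignment of points to cubes. For each such cube $Q$, let $\mathbb K_Q$ be the kernel matrix of its first $n_0$ points, and put $\xi_Q=\rho_n/\lambda_{\min}(\mathbb K_Q)$. These variables are independent. The conditional density of each point is at least a constant times the uniform density on its cube. Lemma 2 therefore gives $\mathbb P(\xi_Q\ge x)\ge cG(x)$.

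The unit eigenvectors $v_Q$ attaining these minima have disjoint supports. For every convex $\varphi\ge0$, Jensen's inequality gives
$$\operatorname{tr}\varphi(\mathbb K/\rho_n)\ge\sum_Qv_Q'\varphi(\mathbb K/\rho_n)v_Q\ge\sum_Q\varphi(1/\xi_Q).$$
The choice $\varphi(t)=(1-xt)_+$ yields
$$\mathcal N(x)\ge\tfrac12\#\{Q:\xi_Q\ge2x\},\qquad x>0. \tag{5.6}$$
This proves $\mathbb E\,\mathcal N(x)\ge cnG(x)$. It also gives $\mathbb P(w_1\le x)\le2e^{-cnG(x)}$ for $x\ge1$. Together with $\mathbb P(w_1>x)\le CnG(x)$, this proves $w_1\asymp_Px_n$.

*Upper bounds on the traces.* Put $\bar D_i=\min(D_i,\kappa)\ge1$. Since $\mathbb K+\rho\mathbb I\succeq\operatorname{diag}(\rho_n/D_i+\rho)$, we have
$$\bar\rho\,\mathbb W\preceq\operatorname{diag}(\bar D_i). \tag{5.7}$$
Lemma 1 gives $\max_iD_i=O_P(x_n)$ and $\mathbb E\min(D_i,z)^k\le CM_k(z)$. On the event $\max_iD_i\le Ax_n$, with $A\ge1$, we have $\bar D_i\le A\min(D_i,z)$. Monotonicity of eigenvalues and Markov's inequality now give
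$$\bar\rho^k\operatorname{tr}(\mathbb W^k)\le\sum_i\bar D_i^k=O_P\big(nM_k(z)\big). \tag{5.8}$$

*Lower bounds on the traces.* For $1\le y\le\kappa$, let $\mathbb A_y$ be obtained from $\rho_n\mathbb K^{-1}$ by replacing each eigenvalue $w_i$ by $\min(w_i,y)$. The corresponding eigenvalue of $\bar\rho\,\mathbb W$ is $\bar\rho/(\rho_n/w_i+\rho)\ge\frac12\min(w_i,y)$. Hence
$$(\bar\rho\,\mathbb W)^k\succeq2^{-k}\mathbb A_y^k. \tag{5.9}$$
Integrating (5.6) against $kx^{k-1}$ over $(0,y)$ gives $\operatorname{tr}(\mathbb A_y^k)\ge\frac12\sum_Q\min(\xi_Q/2,y)^k$. The summands are conditionally independent, lie in $[0,y^k]$, and have means at least $cM_k(y)$. Chernoff's bound and (2.3) imply
$$\mathbb P\big(\operatorname{tr}(\mathbb A_y^k)\ge cnM_k(y)\big)\ge1-2e^{-cnG(y)}. \tag{5.10}$$
Take $y=\min(z,\varepsilon x_n)$ with $0<\varepsilon<1$ fixed. For large $n$,
$$nG(y)\ge c\varepsilon^{-a},\qquad M_k(y)\ge c_\varepsilon M_k(z). \tag{5.11}$$
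Since $\varepsilon$ is arbitrary, the lower bounds follow. $\square$

**Proof of Corollary 1.** We have $M_2(\infty)<\infty$ exactly when $a>2$, or $a=2$ and $b<-1$. This is (3.1), and then $M_1$ and $M_2$ are bounded.

Otherwise, $M_1(y)^2/M_2(y)\to0$ as $y\to\infty$. For $a>1$, the numerator is bounded and the denominator diverges. For $a=1$, the numerator is polylogarithmic and the denominator grows polynomially. For $a<1$, the ratio has order $G(y)$. So when (3.1) fails, $n^*\asymp n$ holds exactly when $z$, or equivalently $\kappa$, is bounded. $\square$

### 5.3 Proofs for the local estimators

Let $\mathbf e_j$ be the vector of the $j$th coordinates of $e_1,\dots,e_n$. The $j$th column of $\mathbb X$ is then $\mathbf g_j+\mathbf e_j$. Conditioning on $T$ will mean conditioning on all $T_i$ and on the auxiliary randomness of Lemma 1. Put
$$B=\max\{\mathbf F'\mathbb W\mathbf F:F\in\{f^*,g_1,\dots,g_p\}\}.$$
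For each of these functions,
$$\|\mathbb W\mathbf F\|_2^2\le\|\mathbb W\|_{op}B\le\|\mathbb W\|_{HS}B. \tag{5.12}$$

**Lemma 3.** *Under Assumptions A–C, $B=O_P(\|\mathbb W\|_{HS})$. Under the additional condition of Theorem 1, $B=o_P(\|\mathbb W\|_{HS})$. Moreover,*
$$\|\mathbb X'\mathbb W\mathbf f^*\|_\infty=O_P\Big(B+\sqrt{B\|\mathbb W\|_{HS}\log(2p)}\Big),\qquad\|\mathbb X'\mathbb W\epsilon\|_\infty=O_P\Big(\|\mathbb W\|_{HS}\sqrt{\log(2p)}\Big).$$

*Proof.* Under C(i), (2.2) gives $B\le C$. Theorem 4 gives $1/\|\mathbb W\|_{HS}=O_P(\bar\rho/\sqrt n)$, which proves both claims about $B$.

Under C(ii), we may assume $\sigma<\alpha$. Extend $F$ to a compactly supported $C^\sigma$ function, and let $F_h$ be its smooth Fourier truncation at frequency $1/h=n^{1/q}$. The Jackson and Bernstein inequalities give $\|F-F_h\|_\infty\le Ch^\sigma$ and $\|F_h\|_K\le Ch^{\sigma-\alpha}$. Apply (2.2) to $F_h$ and (5.7) to $F-F_h$. By (5.8) and Theorem 4,
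$$B\le Cn^{-2\sigma/q}\rho_n^{-1}\Big(n+\sum_i\bar D_i\Big)=O_P\big(n^{-2\sigma/q}\operatorname{tr}\mathbb W\big).$$
Both claims follow from $\operatorname{tr}\mathbb W\le\sqrt n\,\|\mathbb W\|_{HS}$.

Next, $|\mathbf g_j'\mathbb W\mathbf f^*|\le B$. Given $T$, the variables $\mathbf e_j'\mathbb W\mathbf f^*$ and $\mathbf g_j'\mathbb W\epsilon$ are centred and sub-Gaussian. By (5.12), their variance parameters are at most $CB\|\mathbb W\|_{HS}$. Given $(T,\epsilon)$, the variable $\mathbf e_j'\mathbb W\epsilon$ is centred and sub-Gaussian with variance parameter $C\|\mathbb W\epsilon\|_2^2=O_P(\|\mathbb W\|_{HS}^2)$. A union bound over $j$ finishes the proof. $\square$

**Lemma 4.** *Let $A\succeq0$ be a nonzero matrix determined by $T$, and put $r(A)=\operatorname{tr}A/\|A\|_{op}$. Let $s\ge1$ satisfy $s\log(9p)\le c\,r(A)$, with $c$ small enough. Then, with conditional probability at least $1-4e^{-cr(A)}$,*
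$$v'\mathbb X'A\mathbb Xv\ge c\operatorname{tr}(A)\|v\|_2^2\ \text{ for all $s$-sparse }v,\qquad\max_j\mathbf e_j'A\mathbf e_j\le C\operatorname{tr}A .$$

*Proof.* Fix a support $S$ of size $\min(s,p)$. Let $P_S$ be the orthogonal projection onto the span of $\{A^{1/2}\mathbf g_j:j\in S\}$, and put $A_S=A^{1/2}(\mathbb I-P_S)A^{1/2}$. Then
$$0\preceq A_S\preceq A,\qquad \operatorname{tr}A_S\ge\operatorname{tr}A-s\|A\|_{op}\ge\tfrac12\operatorname{tr}A.$$
For a unit vector $v$ supported on $S$, let $\zeta=\sum_jv_j\mathbf e_j$. Since $A_S\mathbf g_j=0$ for $j\in S$, we have $v'\mathbb X'A\mathbb Xv\ge\zeta'A_S\zeta$.

Given $T$, the entries of $\zeta$ are independent, centred and sub-Gaussian, with variances at least $c$. Thus $\mathbb E[\zeta'A_S\zeta|T]\ge c\operatorname{tr}A$. Also $\|A_S\|_{HS}^2\le\|A\|_{op}\operatorname{tr}A$. By (A.1), a deviation from the mean by a small fixed multiple of $\operatorname{tr}A$ has probability at most $2e^{-cr(A)}$. Apply (A.2) to the centred quadratic form in $v$, and take a union bound over at most $(9p)^s$ net points. The second claim follows from (A.1) and a union bound over $j$. $\square$

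**Proof of Theorem 1.** We first show that
$$\text{all eigenvalues of }\mathbb X'\mathbb W^k\mathbb X\text{ are }\asymp_P\operatorname{tr}(\mathbb W^k),\qquad k=1,2. \tag{5.13}$$
The upper bound follows from $\mathbb E[\mathbf e_j'\mathbb W^k\mathbf e_j|T]\le C\operatorname{tr}(\mathbb W^k)$, together with Lemma 3 and (5.12).

For the lower bound, take $y=\min(z,\varepsilon x_n)$. On the event in (5.10), we have $r(\mathbb A_y^k)\ge cnM_k(y)/y^k\ge c\varepsilon^{-a}$. Apply Lemma 4 with $A=\mathbb A_y^k$ and $s=p$, and then use (5.9) and (5.11). This gives $\mathbb X'\mathbb W^k\mathbb X\succeq c_\varepsilon n\bar\rho^{-k}M_k(z)\mathbb I$, outside an event whose probability is arbitrarily small for small $\varepsilon$. Theorem 4 now proves (5.13).

It follows that all eigenvalues of $V$ are $\asymp_P1/n_{\rm eff}$. Given $(\mathbb X,T)$,
$$\hat\beta-\beta^*\sim N(\delta,V),\qquad\delta=(\mathbb X'\mathbb W\mathbb X)^{-1}\mathbb X'\mathbb W\mathbf f^*. \tag{5.14}$$
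Lemma 3 gives $\|\delta\|_2=O_P(n_{\rm eff}^{-1/2})$, with $o_P$ under the additional condition. This proves the upper bound and the normal limit. The lower bound holds because, whatever the value of $\delta$, the conditional probability of $|\hat\beta_1-\beta_1^*|\le t\sqrt{V_{11}}$ is at most $t$. $\square$

**Proof of Theorem 2.** Let $\Delta=\hat\beta-\beta^*$, and let $S$ be the support of $\beta^*$. For large $A_0$, Lemma 3 gives $\|\mathbb X'\mathbb W(\mathbf f^*+\epsilon)\|_\infty\le\frac\lambda2\operatorname{tr}\mathbb W$ with probability at least $1-\eta/2$. On this event, comparing (2.4) at $\hat\beta$ and at $\beta^*$ gives the basic inequality of Bickel, Ritov and Tsybakov (2009):
$$\frac{\Delta'\mathbb X'\mathbb W\mathbb X\Delta}{\operatorname{tr}\mathbb W}+\lambda\|\Delta_{S^c}\|_1\le3\lambda\|\Delta_S\|_1. \tag{5.15}$$
In particular, $\|\Delta\|_1\le4\sqrt{s^*}\|\Delta\|_2$.

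To bound the quadratic term below, we truncate the large weights. Put $u=\operatorname{tr}(\mathbb W^2)/\operatorname{tr}\mathbb W$, and obtain $A\preceq\mathbb W$ by truncating the eigenvalues of $\mathbb W$ at $u$. Since $\min(w,u)\ge w-w^2/(4u)$, we have $\operatorname{tr}A\ge\frac34\operatorname{tr}\mathbb W$ and $r(A)\ge\frac34n_{\rm eff}$.

Let $\hat\Sigma=\mathbb X'A\mathbb X/\operatorname{tr}\mathbb W$, and let $s$ be a large fixed multiple of $s^*$. Lemma 4 applies with probability tending to one, because $s^*\log(2p)=o_P(n_{\rm eff})$. Also $B=o_P(\operatorname{tr}\mathbb W)$. Hence, with probability tending to one, $\hat\Sigma$ has bounded diagonal and satisfies $v'\hat\Sigma v\ge c\|v\|_2^2$ for all $s$-sparse $v$. By (A.3),
$$\Delta'\hat\Sigma\Delta\ge c\|\Delta\|_2^2-\frac{C\|\Delta\|_1^2}{s-1}\ge\frac c2\|\Delta\|_2^2 .$$
Substituting in (5.15) proves both bounds. $\square$

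### 5.4 Proofs for the averaging estimator

**Proof of Theorem 3.** Write $\tilde{\mathbb W}=\bar\rho\,\mathbb W$. Apply (5.9), (5.10) and Lemma 4 with $y=1$. The event $\mathcal E=\{\mathbb X'\tilde{\mathbb W}\mathbb X\succeq cn\mathbb I\}$ then has probability at least $1-Ce^{-cn}$. With probability tending to one, it holds on every machine. By (5.14), given all covariates, $\bar\beta-\beta^*$ is normal with mean $m^{-1}\sum_l\delta^{(l)}$ and covariance $m^{-2}\sum_lV^{(l)}$.

*Lower bound.* Given $\eta>0$, each machine has $V^{(l)}\succeq(c_\eta/n^*)\mathbb I$ with probability at least $1-\eta$. By Markov's inequality, at least half of the machines do so with probability at least $1-2\eta$. The conditional covariance is then at least $c_\eta\mathbb I/(2mn^*)$, and we conclude as in Theorem 1.

*Variance.* Consider one machine and put $H=\sum_i\bar D_i^2$. Then $H\ge n\ge\bar\rho^2$ and $H\ge\|\tilde{\mathbb W}\|_{HS}^2$. By (5.12) and $B\le C$,
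$$\mathbb E[\operatorname{tr}(\mathbb X'\tilde{\mathbb W}^2\mathbb X)|T]\le C(H+\bar\rho H^{1/2})\le CH .$$
On $\mathcal E$ we have the two bounds
$$\operatorname{tr}V\le Cn^{-2}\operatorname{tr}(\mathbb X'\tilde{\mathbb W}^2\mathbb X),\qquad\operatorname{tr}V\le Cn^{-1}\max_i\bar D_i .$$
The second follows from $\tilde{\mathbb W}^2\preceq\|\tilde{\mathbb W}\|_{op}\tilde{\mathbb W}$. Use the first when $\max_i\bar D_i\le n$, and the second otherwise. This gives
$$\mathbb E[\operatorname{tr}V;\mathcal E]\le\frac C{n^2}\sum_i\mathbb E\min(\bar D_i,n)^2+\frac Cn\sum_i\mathbb E[\bar D_i;\bar D_i>n].$$
The first term is at most $C/\bar n$. The second vanishes if $\kappa\le n$. Otherwise $a>1$, and it is at most $CnG(n)\le CM_2(n)/n=C/\bar n$.

*Bias.* On $\mathcal E$,
$$\|\delta\|_2^2\le\|(\mathbb X'\tilde{\mathbb W}\mathbb X)^{-1}\|_{op}\,(\mathbf f^*)'\tilde{\mathbb W}\mathbf f^*\le C\bar\rho/n .$$
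Splitting $\mathbb X'\tilde{\mathbb W}\mathbf f^*$ as in Lemma 3 also gives
$$\mathbb E[\|\delta\|_2\mathbf 1_{\mathcal E}|T]\le\frac Cn\big(\bar\rho+\bar\rho^{1/2}H^{1/4}\big)\le C(\bar\rho/n)^{1/2}(H/n^2)^{1/4}.$$
Since $\mathbb E\min(H/n^2,1)\le C/\bar n$, Jensen's inequality yields $\mathbb E[\|\delta\|_2;\mathcal E]\le C(\bar\rho/n)^{1/2}\bar n^{-1/4}$. Sum the variance and bias bounds over machines and apply Markov's inequality. $\square$

**Proof of Corollary 2.** Since $2\nu/q=1/\tau-1$,
$$\rho_n/\rho=n^{(\tau^2+\tau-1)/(\tau^2+\tau)}.$$
Thus $\kappa\le n$ always. We have $\kappa=1$ if $\tau\le(\sqrt5-1)/2$, and $\kappa\to\infty$ otherwise. Also, $\nu<q/4$ is equivalent to $\tau>2/3$. So (3.2) says exactly that $\kappa\to\infty$ and (3.1) fails. In that case $n^*=o(n)$, and the lower bound in Theorem 3 gives divergence.

In all other cases $\bar n\asymp n$, and the bias term is of order $\bar\rho^{1/2}n^{-3/4}$. For either value of $\bar\rho$, this is at most $n^{-(2+\tau)/(2+2\tau)}$. That quantity is at most $N^{-1/2}$ when $m\le N^{1/(2+\tau)}$.

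Finally, (5.13) and Theorem 4 give $\rho\,\mathbb X'\mathbb W\mathbb X/n=O_P(M_1(\kappa)/\kappa)$. This tends to zero when $\kappa\to\infty$, as claimed after the corollary. $\square$

## 6. Conclusions

For the linear part of a PLM, a very small ridge does harm only by concentrating weight on nearly coincident design points. Those weights have tail $G$, and interpolation keeps the parametric rate exactly when this tail has a finite second moment. Otherwise $\lambda_2\asymp n^{-1/\tau}$ is the smallest order that preserves the rate. In particular, using $\rho=\max(n^{-1/(1+\tau)},\rho_n)$ in the debiasing step removes the window (3.2).

Our matching lower bounds concern fixed $p$. Outside the parametric regime, we have not shown that the dependence on $s^*$ and $p$ in Theorem 2 is sharp, and the two bounds in Theorem 3 need not agree. The limit law of the unstudentized interpolating estimator is also left open.

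## Appendix. Standard Inequalities

**(A.1) Hanson–Wright inequality** (Rudelson and Vershynin, 2013). Let $\zeta$ have independent centred entries with sub-Gaussian norms at most $C$. For every matrix $A$ and every $t>0$,
$$\mathbb P\big(|\zeta'A\zeta-\mathbb E\zeta'A\zeta|>t\big)\le2\exp\Big(-c\min\big\{t^2/\|A\|_{HS}^2,\ t/\|A\|_{op}\big\}\Big).$$

**(A.2) Nets** (Vershynin, 2012). The unit sphere of $\mathbb R^s$ has a subset of at most $9^s$ points such that $\|A\|_{op}\le2\max_v|v'Av|$ for every symmetric $A$, where the maximum is over that subset.

**(A.3) Transfer from sparse vectors** (Oliveira, 2016). Let $s\ge2$, and suppose that $v'\hat\Sigma v\ge c\|v\|_2^2$ for all $s$-sparse $v$. Then for every $v$,
$$v'\hat\Sigma v\ge c\|v\|_2^2-\frac{\max_j\hat\Sigma_{jj}}{s-1}\|v\|_1^2 .$$
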